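# How Much Is Lost by the Greedy Choice in Sequential Convex Approximation?

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The sequential greedy algorithm minimizes a convex function over the convex hull of a dictionary by always taking the atom whose line search gives the largest immediate decrease. We ask how much better one could do on the same problem by choosing the atoms with foresight, and show that the answer is a factor of four. For quadratic objectives, $N$ line search steps never gain more than $4N$ times what one greedy step gains. For smooth nondegenerate objectives with a solution on the boundary, the cumulative error of the greedy algorithm is asymptotically at most four times that of any other choice of atoms. For a finite dictionary the same holds for the error at each step. The constant is best possible. No such constant exists for the Frank–Wolfe choice, or for $L_p$ regression with $1<p<2$.**

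*Keywords*— **Greedy approximation, Instance optimality, Line search, Lower bounds, Sparse approximation.**

## I. Introduction

Many estimation procedures build a composite model one component at a time. At each stage a basic model, or atom, is taken from a dictionary, and a line search decides how much of it to mix into the current model. The main design decision is which atom to take.

The sequential greedy algorithm of Zhang [1], which extends a construction of Jones [2] and Barron [3], takes the atom that lowers the objective most. Its error after $k$ steps is $O(1/k)$, and this order cannot be improved in the worst case. A worst case bound, however, does not tell us whether the greedy choice is a good one on the problem at hand. An atom that gains little now might prepare large gains later.

In this paper we ask: *on a given problem, how much better can one do by keeping the line search and choosing the atoms in some other way?* The competitor may know the solution and may look arbitrarily far ahead. We are not aware of an earlier study of this question. We answer it in two ways, over a finite horizon and along whole trajectories, and obtain the sharp factor four in both. The second comparison rests on a single number $m$, the least mean distance from the solution to atoms that represent it. This number bounds the greedy error from above and the error of every competitor from below.

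The closest upper bounds are those of Li, Condat and Richtárik [4], who build on Garber and Wolf [5]. For a rule that agrees with the greedy one on squared distances, they replace the diameter of the dictionary by the least variance $V_\star$ of a representation of the solution, and give weighted refinements. They also separate their rule from the Frank–Wolfe method [6], and exhibit a triangle on which the error is asymptotic to $V_\star/(8k)$. Our upper bound is a variant of these averaging arguments in which each atom has its own step size, as in the Gauss–Southwell–Lipschitz rule [7]. The main contribution here is the matching lower bound, which holds problem by problem and for all choices of atoms.

Lower bounds for individual problems go back to Canon and Cullum [8] and Wolfe [9]. In its current form, their theorem says that a zigzagging Frank–Wolfe sequence on a polytope has error at least $1/(k\ln^{2+\delta}k)$ infinitely often; see [10, Theorem 2.8] and the survey in [11]. We borrow their observation that the weight of the starting point can only decay through the factors $1-\alpha_k$. Our bound has no logarithmic loss, has a sharp constant, and applies to arbitrary dictionaries in Hilbert space.

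Section II describes the competitors and states the results. Section III studies a single greedy step, and Section IV compares whole trajectories. Section V contains examples, including those that prove sharpness, and Section VI concludes.

## II. The Greedy Algorithm and Its Competitors

Let $S$ be a subset of a real Hilbert space $V$, and let $K$ be the closure of its convex hull $\mathrm{co}(S)$. Except in Section V-B, we assume that $f$ is twice continuously differentiable on a neighborhood of $K$, with
$$\mu I\preceq\nabla^2f\preceq LI\quad\text{on }K,\qquad 0<\mu\le L<\infty .$$
Put $\kappa=L/\mu$. Any equivalent inner product may be used, so we can take $\kappa=1$ for a quadratic objective, however ill-conditioned. Let $w_*$ be the minimizer of $f$ on $K$, and write
$$\Delta f(v)=f(v)-f(w_*),\qquad d_f(v,w)=f(w)-f(v)-\langle\nabla f(v),w-v\rangle .$$

*Algorithm II.1:* (Sequential approximation without overshoot)

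> Given $w^0\in\mathrm{co}(S)$
> **for** $k=1,2,\dots$
> Choose any $u_k\in S$ and $\alpha_k\in[0,1]$ such that $w^k=(1-\alpha_k)w^{k-1}+\alpha_ku_k$ satisfies
> $$\langle\nabla f(w^k),w^k-w^{k-1}\rangle\le0\tag{1}$$
> **end**

We call the resulting sequences *admissible*. Condition (1) says that the step does not pass the minimum of $f$ on the segment, so it holds for exact line search and for every shorter step. It implies
$$\delta_k:=f(w^{k-1})-f(w^k)\ge d_f(w^k,w^{k-1})\ge\tfrac\mu2\|w^k-w^{k-1}\|^2.\tag{2}$$

The largest decrease available in one step from $v$ is
$$g(v)=f(v)-\inf_{u\in S,\ \eta\in[0,1]}f((1-\eta)v+\eta u).$$
An admissible sequence $v^k$ is *greedy* if its $k$th step gains $g(v^{k-1})$. This is the algorithm of [1]. If the infimum is not attained, a gain of $(1-o(1))g(v^{k-1})$ suffices for Theorem II.2.

The first result needs no further assumption.

*Theorem II.1:* For every admissible sequence with $w^0=v$ and every $N\ge1$,
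$$f(v)-f(w^N)\le4\kappa N\,g(v).$$
For quadratic objectives the constant $4$ is best possible.

For example, if the error can be halved from every point by some $N$ admissible steps, then every greedy step multiplies it by at most $1-1/(8\kappa N)$.

Theorem II.1 compares two methods at a common point, and says nothing once their paths have separated. To compare whole trajectories we normalize the problem. After a translation, and after passing to the inner product defined by the Hessian at $w_*$, we may assume
$$w_*=0,\qquad f(0)=0,\qquad\nabla^2f(0)=I.$$
Then $\Delta f=f$, and
$$d_f(v,w)=(\tfrac12+o(1))\|w-v\|^2\qquad\text{as }v,w\to0\text{ in }K.\tag{3}$$
We also assume $r=\inf_{u\in S}\|u\|>0$, since otherwise one step can make the error arbitrarily small. The linear function $h(v)=\langle\nabla f(0),v\rangle$ satisfies $0\le h\le f$ on $K$.

*Definition II.1:* The *mean distance* of the problem is
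$$m=\lim_{\epsilon\downarrow0}\ \inf\Big\{\sum_i\beta_i\|u_i\|:\ \Big\|\sum_i\beta_iu_i\Big\|\le\epsilon\Big\},$$
where the infimum is over finite convex combinations of atoms.

We have $r\le m\le\sup_{u\in S}\|u\|$. For finite $S$, compactness shows that $m$ is the minimum of $\sum\beta_i\|u_i\|$ over exact representations of $w_*$. The number $m^2$ can be far below the least variance $V_\star=\min\sum\beta_i\|u_i\|^2$. For two atoms on opposite sides of $w_*$ at distances $1$ and $R$, we have $m<2$ and $V_\star=R$.

*Definition II.2:* A point $v^0\in\mathrm{co}(S)$ is an *off-face start* of type $\rho\in\{0,1\}$ if $f(v^0)\le\inf_Sf$ and the corresponding condition holds:

- $\rho=0$: $h(v^0)>0$.
- $\rho=1$: $h=0$ on $S$, and some continuous linear functional $\ell$ is nonnegative on $S$ and positive at $v^0$.

In both cases, a hyperplane supporting $K$ at the solution misses the starting point. The number $\rho$ plays the role of the parameter of the same name in [1].

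*Theorem II.2:* Let $v^0$ be an off-face start of type $\rho$, and put
$$c_*=\frac{m^2}{2(1+\rho)^2}.$$
Let $v^k$ be a greedy sequence and $w^k$ any admissible sequence, both starting at $v^0$.

(a) $\displaystyle\limsup_{k\to\infty}k\,\Delta f(v^k)\le4c_*$.

(b) $\displaystyle\liminf_{n\to\infty}\frac1{\ln n}\sum_{k<n}\Delta f(w^k)\ge c_*$.

(c) If $S$ is finite, then $\displaystyle\liminf_{k\to\infty}k\,\Delta f(w^k)\ge c_*$.

Consequently, whenever $m<\infty$, and in particular for bounded $S$,
$$\limsup_{n\to\infty}\frac{\sum_{k<n}\Delta f(v^k)}{\sum_{k<n}\Delta f(w^k)}\le4,\tag{4}$$
and for finite $S$,
$$\limsup_{k\to\infty}\frac{\Delta f(v^k)}{\Delta f(w^k)}\le4.\tag{5}$$
None of these constants can be improved, for either value of $\rho$.

Thus, for an arbitrary dictionary, if some choice of atoms has error at most $(C+o(1))/k$, then the greedy choice has error at most $(4C+o(1))/k$.

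*Remark II.1:* The requirement $f(v^0)\le\inf_Sf$ holds if one starts at the best atom. It also holds from some point on along any sequence converging to $w_*$. Its only purpose is to exclude steps with $\alpha_k=1$, which erase the past. By (2), such a step does not move, so we may put $\alpha_k=0$ instead.

*Remark II.2:* The theorems concern the choice of atoms, and a different update can be faster. Prescribed steps that violate (1) can give the rate $O(1/k^2)$ on polytopes [12], and away steps can give linear convergence [13].

## III. One Step Analysis

A small value of $g(v)$ limits the slope of $f$ at $v$ toward every atom. We show that this limit can be carried along any admissible path at a cost proportional to its length. Bounding coefficients by path length is familiar from the analysis of matching pursuit [14], and the conclusion resembles a bound on a submodularity ratio [15].

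*Proof of Theorem II.1.* Write $g=g(v)$. If $g=0$, then $v$ is optimal and there is nothing to prove. Otherwise put $\gamma=\sqrt{2Lg}$ and
$$\phi(w)=\langle\nabla f(v),v-w\rangle,\qquad \Phi(w)=\max\{\phi(w),\ \gamma\|w-v\|\}.$$
The function $\Phi$ is convex and nonnegative, $\Phi(v)=0$, and $\Phi(w)\ge f(v)-f(w)$ on $K$.

For $u\in S$ and $\eta\in[0,1]$, the definition of $g$ gives
$$\eta\,\phi(u)\le g+\tfrac L2\eta^2\|u-v\|^2 .$$
If $L\|u-v\|^2\ge2g$, take $\eta=\sqrt{2g/L}/\|u-v\|$ to get $\phi(u)\le\gamma\|u-v\|$. Otherwise take $\eta=1$ to get $\phi(u)\le2g$. Hence
$$\Phi(u)\le\max\{2g,\ \gamma\|u-v\|\}\qquad(u\in S).$$

By the triangle inequality,
$$\alpha_k\gamma\|u_k-v\|\le\gamma\|w^k-w^{k-1}\|+\alpha_k\Phi(w^{k-1}).$$
Therefore
$$\Phi(w^k)\le(1-\alpha_k)\Phi(w^{k-1})+\alpha_k\Phi(u_k)\le \Phi(w^{k-1})+\max\{2g,\ \gamma\|w^k-w^{k-1}\|\}.$$
By (2), $\gamma\|w^k-w^{k-1}\|\le2\sqrt{\kappa g\delta_k}\le2\kappa g+\delta_k/2$. Summing over $k$, with $D=f(v)-f(w^N)=\sum_{k\le N}\delta_k$, we obtain
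$$D\le \Phi(w^N)\le2\kappa Ng+D/2 .$$
This is the stated inequality. Sharpness is proved in Section V-A. □

From now on we use the normalization of Section II. The next lemma estimates the greedy gain near the solution. In place of the common step size in the averaging argument of [1], it uses a common step length.

*Lemma III.1:* Assume $m<\infty$, and let $\rho$ be as in Definition II.2. As $v\to0$ in $\mathrm{co}(S)$,
$$g(v)\ge(1-o(1))\frac{f(v)^2}{4c_*}.$$

*Proof.* Let $0<\|v\|<r$, and put
$$G=\langle\nabla f(v),v\rangle=f(v)+d_f(v,0)>0,\qquad\Gamma=\sup_{u\in S}\frac{\langle\nabla f(v),v-u\rangle}{\|u-v\|}.$$
Every convex combination $w=\sum\beta_iu_i$ satisfies $\langle\nabla f(v),v-w\rangle\le\Gamma\sum\beta_i\|u_i-v\|$. Let $w\to0$ in such a way that $\sum\beta_i\|u_i\|\to m$. This gives
$$\Gamma\ge\tau:=\frac{G}{m+\|v\|}.$$
As $v\to0$ we have $\tau\to0$. Hence eventually $\tau\le r-\|v\|$, and a step of length $\tau$ toward any atom is feasible. By (3),
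$$g(v)\ge\tau\Gamma-(\tfrac12+o(1))\tau^2\ge(1-o(1))\frac{G^2}{2m^2}.$$
We always have $G\ge f(v)$. If $\rho=1$, then $f(v)=d_f(0,v)$, and (3) gives $G=(2+o(1))f(v)$. □

## IV. Rate of Convergence

We start with the upper bound.

*Proof of Theorem II.2(a).* We may assume $m<\infty$. We first check that the decreasing sequence $f(v^k)$ tends to zero. Suppose that it stays above $2\epsilon>0$, and fix a finite convex combination $w=\sum\beta_iu_i$ with $f(w)\le\epsilon$. By convexity, for each $k$ some $u_i$ has $\langle\nabla f(v^k),v^k-u_i\rangle\ge\epsilon$. The distances $\|u_i-v^k\|$ are bounded by some $D$. Thus $g(v^k)\ge\max_{0\le\eta\le1}(\eta\epsilon-L\eta^2D^2/2)>0$ for every $k$, which is impossible.

Hence $v^k\to0$. The errors are positive by (6) below, and Lemma III.1 gives
$$\frac1{f(v^k)}-\frac1{f(v^{k-1})}\ge\frac{f(v^{k-1})-f(v^k)}{f(v^{k-1})^2}\ge\frac{1-o(1)}{4c_*}.$$
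Summation proves the claim. □

Now fix an admissible sequence from an off-face start, with all $\alpha_k<1$ as in Remark II.1. Put
$$\Delta_k=f(w^k),\qquad\lambda_k=\prod_{j=1}^k(1-\alpha_j)^{-1}.$$
Parts (b) and (c) are trivial unless $\Delta_k\to0$, so we assume $w^k\to0$.

Let $\ell=h$ if $\rho=0$. For either type, $\ell\ge0$ on $S$, and so $\lambda_k\ell(w^k)\ge\ell(v^0)>0$. Using $f\ge h$ when $\rho=0$, and $f(w)\ge\frac\mu2\|w\|^2$ when $\rho=1$, we find a constant $c_0>0$ such that
$$\Delta_k\ge c_0\,\lambda_k^{-(1+\rho)}.\tag{6}$$
A small error therefore requires a large $\lambda_k$. The next lemma shows that each unit of $\ln\lambda_k$ costs a path length of about $m$, whatever atoms are used.

*Lemma IV.1:* For $0<c<m$ and $\tau>0$ there is $i_0\ge1$ such that, whenever $i_0\le i<j$ and $\ln(\lambda_j/\lambda_i)\ge\tau$,
$$\sum_{k=i+1}^j\sqrt{2\delta_k}\ \ge\ c\,\ln\frac{\lambda_j}{\lambda_i}.$$

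*Proof.* All sums are over $i<k\le j$. Put $b_k=\alpha_k/(1-\alpha_k)$, $B=\sum b_k$ and $\epsilon_i=\sup_{k\ge i}\|w^k\|$. Then
$$w^k-w^{k-1}=b_k(u_k-w^k),\qquad B\ge\sum\ln(1+b_k)=\ln(\lambda_j/\lambda_i)\ge\tau.\tag{7}$$
Summing the first identity gives
$$\Big\|\frac1B\sum b_ku_k\Big\|=\Big\|\frac{w^j-w^i}B+\frac1B\sum b_kw^k\Big\|\le\Big(1+\frac2\tau\Big)\epsilon_i.\tag{8}$$
Thus the atoms used between times $i$ and $j$ nearly represent the solution. Take $c<c'<m$. By the definition of $m$, we have $\sum b_k\|u_k\|\ge c'B$ for large $i$. By (7),
$$\sum\|w^k-w^{k-1}\|\ge(c'-\epsilon_i)B .$$
Finally, (2) and (3) give $\sqrt{2\delta_k}\ge(1-o(1))\|w^k-w^{k-1}\|$. □

*Proof of Theorem II.2(b).* Put $T_n=\sum_{k<n}\Delta_k$. Summation by parts gives
$$T_n=n\Delta_n+\sum_{k=1}^nk\,\delta_k.$$
Suppose that $T_n\le A\ln n$ along an infinite sequence of $n$. Along it, $\Delta_n\le A\ln n/n$, so (6) gives $(1+\rho)\ln\lambda_n\ge(1-o(1))\ln n$. Fix $c<m$ and apply Lemma IV.1 with $\tau=1$, $i=i_0$ and $j=n$. The Cauchy–Schwarz inequality yields
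$$\Big(\frac c{1+\rho}-o(1)\Big)\ln n\le\sum_{k=2}^n\sqrt{2\delta_k}\le\Big(2\sum_{k=2}^nk\delta_k\Big)^{1/2}\Big(\sum_{k=2}^n\frac1k\Big)^{1/2}\le\sqrt{2A}\,\ln n .$$
Letting $c\uparrow m$ gives $A\ge c_*$. □

To bound the error at every step, we must rule out a competitor that first makes $\lambda_k$ much larger than (6) requires and then lowers the error abruptly. Section V-A shows that this can happen for infinite dictionaries. For finite ones it is prevented by the boundedness of successive projections onto finitely many hyperplanes, due to Aharoni, Duchet and Wajnryb [16]; see also [17]. We include a proof of the form we need.

*Lemma IV.2:* For each finite set $U$ of nonzero vectors there is a constant $C$ with the following property. Let $B\ge0$, and let $s_k=s_{k-1}+a_ku_k$ for $1\le k\le n$, with $u_k\in U$ and $a_k\ge0$. If $\langle s_k,u_k\rangle\le B$ whenever $a_k>0$, then $\|s_n\|\le\|s_0\|+CB$.

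*Proof.* Let $Q_u$ be the orthogonal projection onto $u^\perp$. The projection onto the hyperplane $\langle s,u\rangle=B$ is $P_us=Q_us+Bu/\|u\|^2$. By hypothesis, $s_k$ lies on the segment from $s_{k-1}$ to $P_{u_k}s_{k-1}$. Since these maps are affine, $s_n$ is a convex combination of images of $s_0$ under products of the $P_u$. The linear part of such a product has norm at most one, and its constant part is proportional to $B$. It therefore suffices to bound the images of $0$ when $B=1$. They lie in $E=\mathrm{span}(U)$.

We first show, by induction on $|U|$, that there is $q<1$ such that every product of the $Q_u$ involving all of $U$ has norm at most $q$ on $E$. It is enough to treat products $Q_uQ'$, where $Q'$ involves exactly $U'=U\setminus\{u\}$. Write $x=x'+x''$ with $x'\in\mathrm{span}(U')$ and $x''\perp U'$. The induction hypothesis gives $q'<1$ with
$$Q'x=Q'x'+x'',\qquad\|Q'x\|^2\le q'^2\|x'\|^2+\|x''\|^2.$$
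Suppose that $\|Q_uQ'_lx_l\|\to1$ for such products $Q'_l$ and unit vectors $x_l\in E$. Then $x_l'\to0$. A limit point $x\in E$ is a unit vector orthogonal to $U'$ with $\|Q_ux\|=1$. It is thus orthogonal to all of $U$, a contradiction.

Again by induction, let $C'$ bound the images of $0$ for all proper subsets of $U$. Cut a product of the $P_u$, in order of application, into shortest blocks involving all of $U$, followed by a remainder that omits some vector. Each block acts on $E$ as $s\mapsto Qs+z$, with $\|Q\|\le q$ and $\|z\|\le C'':=C'+\max_{u\in U}1/\|u\|$. The image of $0$ therefore has norm at most $C''/(1-q)+C'$. □

*Lemma IV.3:* If $S$ is finite, then $\lambda_k^{1+\rho}\Delta_k$ converges to a positive finite limit.

*Proof.* Put $s_k=\lambda_kw^k$, so that $s_k=s_{k-1}+\lambda_k\alpha_ku_k$. When $\alpha_k>0$, (1) and (7) give $\langle\nabla f(w^k),u_k-w^k\rangle\le0$. Since $\nabla f(w)=\nabla f(0)+w+o(\|w\|)$, there are numbers $\eta_k\downarrow0$ such that at these steps
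$$h(u_k)+\langle w^k,u_k\rangle\le h(w^k)+\eta_k\|w^k\|.\tag{9}$$
Along these steps $h(u_k)\to0$, and so $h(u_k)=0$ eventually, because $S$ is finite. Hence $h(s_k)$ is eventually equal to a constant $H$. We have $H\ge h(v^0)>0$ if $\rho=0$, and $H=0$ if $\rho=1$.

Multiplying (9) by $\lambda_k$ gives $\langle s_k,u_k\rangle\le H+\eta_k\|s_k\|$ for all large $k$ with $\alpha_k>0$. For large $i$ and any $n>i$, let $R=\max_{i\le k\le n}\|s_k\|$. Lemma IV.2 with $B=H+\eta_iR$ gives $R\le\|s_i\|+C(H+\eta_iR)$. Therefore
$$\sup_{k\ge i}\|s_k\|\le\frac{\|s_i\|+CH}{1-C\eta_i}.\tag{10}$$
In particular, $s_k$ is bounded.

If $\rho=0$, then $\lambda_k\Delta_k=H+\lambda_kd_f(0,w^k)=H+O(\|s_k\|\|w^k\|)\to H$.

If $\rho=1$, then (10) gives $\limsup\|s_k\|\le\liminf\|s_k\|$, so $\|s_k\|$ converges. The limit is positive because $\ell(s_k)\ge\ell(v^0)$. By (3), $\lambda_k^2\Delta_k=(\frac12+o(1))\|s_k\|^2$. □

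*Proof of Theorem II.2(c).* Since $w^k\to0$ and $\|u_k\|\ge r$, we have $\alpha_k\to0$. Lemma IV.3 then gives $\Delta_k/\Delta_{k-1}\to1$.

Fix $x>0$. Put $k_0=0$, and let $k_{l+1}$ be the first index at which the error is at most $e^{-x}\Delta_{k_l}$. For $i=k_l$ and $j=k_{l+1}$, as $l\to\infty$,
$$\ln\frac{\Delta_i}{\Delta_j}\to x,\qquad\ln\frac{\lambda_j}{\lambda_i}\to\frac x{1+\rho}.\tag{11}$$
By the Cauchy–Schwarz inequality and Lemma IV.1,
$$2(j-i)(\Delta_i-\Delta_j)\ge\Big(\sum_{k=i+1}^j\sqrt{2\delta_k}\Big)^2\ge(1-o(1))\,2c_*x^2.$$
Since $(\Delta_i-\Delta_j)(\Delta_j^{-1}-\Delta_i^{-1})\to e^x+e^{-x}-2$, it follows that
$$j-i\ge(1-o(1))\frac{c_*x^2}{e^x+e^{-x}-2}\Big(\frac1{\Delta_j}-\frac1{\Delta_i}\Big).$$
Summing over the blocks gives $\liminf_lk_l\Delta_{k_l}\ge c_*x^2/(e^x+e^{-x}-2)$. For $k_l\le k<k_{l+1}$ we have $k\Delta_k\ge e^{-x}k_l\Delta_{k_l}$. Now let $x\downarrow0$. □

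Inequalities (4) and (5) follow from (a)–(c). For finite dictionaries, the factor four can be approached only when the solution has several representations.

*Theorem IV.1:* In Theorem II.2, assume that $S$ is finite and that $w_*$ has only one representation as a convex combination of atoms. Then every limit point of $k\,\Delta f(v^k)$ for the exact greedy sequence lies in $[c_*,2c_*]$.

*Proof.* The lower bound is part (c). For the upper bound, apply the block construction above to the greedy sequence. By (8), compactness and uniqueness, $B^{-1}\sum b_k\|u_k\|\to m$. Since $\alpha_k\to0$, (7) and (11) give $B\to x/(1+\rho)$. The line search is exact, so the first inequality in (2) is an equality. Hence
$$\sum_{k=i+1}^j\sqrt{2\delta_k}\to\frac{mx}{1+\rho}.$$
By Lemma III.1, each term is at least $(1-o(1))(1+\rho)\Delta_j/m$. Thus
$$j-i\le(1+o(1))\frac{2c_*x}{\Delta_j}=(1+o(1))\frac{2c_*x}{1-e^{-x}}\Big(\frac1{\Delta_j}-\frac1{\Delta_i}\Big).$$
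Sum over the blocks, use $k\Delta_k\le(e^x+o(1))\,j\Delta_j$ for $i\le k<j$, and let $x\downarrow0$. □

## V. Examples

### A. Function approximation in Hilbert spaces

*Sharpness of the constants.* Write $v=(x,y,t)\in\mathbb R^3$, and let
$$f(v)=\tfrac12\|v\|^2+bt,\qquad S=\{\pm Re_1,\ \pm e_2,\ v^0\},\qquad v^0=(\epsilon,0,\epsilon^2),$$
where $b\in\{0,1\}$, $R\ge1$ and $0<\epsilon\le1/4$. Up to a constant, $f$ is half the squared distance to $(0,0,-b)$. We have $w_*=0$ and $m=1$, and $v^0$ is an off-face start of type $\rho=1-b$. All admissible iterates have norm at most $2\epsilon$.

At a point $v$, put $G=\|v\|^2+bt$ and $\sigma(u)=\langle\nabla f(v),v-u\rangle$. Then
$$\sigma(\pm Re_1)=G\mp Rx,\qquad\sigma(\pm e_2)=G\mp y.$$
When one of these four slopes is positive, its line search ends inside the segment and gains $\sigma(u)^2/(2\|u-v\|^2)$.

Assume $R+2\epsilon<2$. We claim that all greedy iterates satisfy
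$$y=0,\qquad R|x|\ge G,\qquad\sigma(v^0)\le0.\tag{12}$$
This holds at $v^0$, where $G\le3\epsilon^2$. If it holds at $v$, then one of $\pm Re_1$ gains at least $2G^2/(R+2\epsilon)^2$, while $\pm e_2$ gain at most $G^2/2$ and $v^0$ gains nothing. The greedy step therefore uses one of $\pm Re_1$. Afterwards the slope toward that atom is zero, so $R|x|=G$ and the opposite atom has slope $2G$. The new point is a convex combination of $\pm Re_1$ and $v^0$ with positive weight on $v^0$. The correspondingly weighted slopes sum to zero, so $\sigma(v^0)\le0$. This proves (12).

Every step after the first thus gains $2G^2/\|u-v\|^2$, where $u=\pm Re_1$. Since $f\le G\le2f$, the iterates tend to zero. If $b=0$, then $G=2f$. If $b=1$, then $|x|\le G$ and $t\le f$, so $G=f+\frac12\|v\|^2\sim f$. In both cases $1/f$ increases by $2(1+\rho)^2/R^2+o(1)$ per step, and
$$k\,\Delta f(v^k)\to R^2c_*.\tag{13}$$

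Now let $w^k$ alternate between $e_2$ and $-e_2$ with exact line search. After the first step, $|y|=G$ and $x=t/\epsilon$, and the next atom has slope $2G$. The same calculation gives $k\,\Delta f(w^k)\to c_*$. Since $R$ can be arbitrarily close to $2$, all constants in Theorem II.2 are sharp.

The Frank–Wolfe method takes the atom of largest slope. With exact line search it satisfies (12) and (13) for every $R\ge1$. It can therefore lose an arbitrarily large factor.

Finally, take $b=0$ and delete $\pm Re_1$ from $S$. The first step of $w^k$ is then greedy. For fixed $N$ and $\epsilon\to0$, the value of $G$ changes by a factor $1+o(1)$ during $N$ steps. The first step gains $(1+o(1))G^2/2$ and each later one gains $(1+o(1))2G^2$. Hence
$$\frac{f(v^0)-f(w^N)}{g(v^0)}\to4N-3,$$
which proves that Theorem II.1 is sharp.

*Infinite dictionaries.* We show that (5) can fail for infinite $S$. Keep $b=0$ and $v^0$, and let $S$ consist of $v^0$ and the unit circle in the plane $t=0$. Write $v=(\xi,t)$. For $u$ on the circle, $\sigma(u)=G-\langle\xi,u\rangle$. A positive slope $\sigma$ gains $\sigma^2/(2(1-G+2\sigma))$, which increases with $\sigma$. The greedy sequence is therefore the one above with $R=1$, and $k\,\Delta f(v^k)\to1/8$.

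The inequality $\|\xi\|\ge G=\|v\|^2$ holds at $v^0$ and after every nontrivial exact line search toward the circle. As $u$ moves around the circle, $\sigma(u)/\|u-v\|$ thus takes every value in $(0,\|v\|^2]$. This quotient is the length of the exact step.

From a point of norm $a$, take $N\ge2/a^2$ exact steps of length $a/\sqrt{2N}$. This is possible because each lowers $\|v\|^2$ by $a^2/(2N)$, so that $\|v\|^2\ge a^2/2$ throughout. Each has $\alpha_k\ge a/\sqrt{8N}$, so at the end $t\le\exp(-a\sqrt{N/8})$. The segment toward $-\xi/\|\xi\|$ crosses the vertical axis, and one more step gives $\|v\|\le\exp(-a\sqrt{N/8})$.

Repeating this with rapidly growing $N$ produces an exact line search sequence with $\Delta f(w^k)\le\exp(-k^{1/3})$ for infinitely many $k$. By Theorem II.2(b), these sudden gains are paid for in the cumulative error.

### B. $L_p$ regression

For $1<p<2$, the $L_p$ loss is not twice differentiable, and [1] gives the rate $O(k^{1-p})$, in agreement with [18]. Here the greedy choice can lose a power of $k$. Let
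$$f(x,y,t)=|x|^p+|y|^p+|1+t|^p-1,\qquad v^0=\epsilon(1,-1,1),$$
with $\epsilon>0$ so small that $f(v^0)\le1/16$. Consider
$$S=\{(\pm1,\pm1,0),\ v^0\},\qquad S'=\{\pm(1,1,0),\ v^0\}\subset S.$$
Both problems have the solution $0$. On both hulls, $0\le t\le\epsilon$ and $t\le(1+t)^p-1\le3t$.

*Theorem V.1:* Let $v^k$ and $w^k$ be greedy sequences from $v^0$ for $S$ and $S'$ respectively. Then
$$\limsup_{k\to\infty}k^{p-1}\Delta f(v^k)>0,\qquad\Delta f(w^k)=O(k^{-1/(3-p)}).$$

The sequence $w^k$ is admissible for $S$, and $1/(3-p)>p-1$. Thus both (4) and (5) fail by a power.

*Proof.* Consider $S$ first. Put $z=\max(|x|,|y|)$, which is at most $1/4$ along the sequence. A step of size $z/2$ toward a corner with signs opposite to those of $(x,y)$ at least halves the larger coordinate. It raises the $p$th power of the other by at most $(z/2)^p$, and does not raise $t$. Hence $\delta_k\ge(1-2^{1-p})z_{k-1}^p$.

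A step toward a corner has $\alpha_k\le z_{k-1}+z_k\le1/2$, and a step toward $v^0$ does not lower $t$. Therefore
$$\ln\frac\epsilon{t_n}\le4\sum_{k=0}^nz_k\le C\sum_{k=1}^{n+1}\delta_k^{1/p}.$$
By Hölder's inequality, the indices $2^j<k\le2^{j+1}$ contribute at most $\big(2^{j(p-1)}f(v^{2^j})\big)^{1/p}$ to the last sum. If $f(v^k)=o(k^{1-p})$, it follows that $\ln(1/t_n)=o(\ln n)$. This contradicts $t_n\le f(v^n)$.

The points of $\mathrm{co}(S')$ have the form $(s+t,s-t,t)$. There $f=\psi(s,t)+(1+t)^p-1$, where $\psi(s,t)=|s+t|^p+|s-t|^p$ is nondecreasing in $|s|$ and in $t$. Consider a step toward whichever of $\pm(1,1,0)$ has sign opposite to $s$ (either one if $s=0$).

If $\psi>4t$, then $|s|>t$ and $f\le2\psi$. Also $\psi(0,t)=2^{1-p}\psi(t,t)\le2^{1-p}\psi(s,t)$. The step that ends at $s=0$ therefore gains at least $(1-2^{1-p})f/2$.

If $\psi\le4t$, then $f\le7t$. A step of size $\eta$ lowers $(1+t)^p$ by at least $\eta t$. It replaces $|s|$ by at most $\max(|s|,\eta)$, and so raises $\psi$ by at most
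$$\psi(\eta,t)-\psi(0,t)\le2(t^2+\eta^2)^{p/2}-2t^p\le2t^{p-2}\eta^2 .$$
The choice $\eta=t^{3-p}/4$ gains at least $t^{4-p}/8$.

In both cases the greedy gain is at least $cf^{4-p}$ for a constant $c>0$. Hence $f(w^k)^{-(3-p)}$ grows at least linearly in $k$. □

### C. Mixture density estimation

Let $f(v)=-E_x\ln v(x)$, and let $S$ be a finite set of densities with finite loss and bounded ratios. Assume that they are linearly independent under the law of $x$, and that the optimal mixture $w_*=\sum\beta_iu_i$ has at least two components. The Hessian norm is given by $\|z\|^2=E_x(z/w_*)^2$, and optimality gives $E_x[u_i/w_*]=1$ whenever $\beta_i>0$. Hence
$$m=\sum_i\sqrt{\mathrm{Var}_x\,\pi_i(x)},\qquad\pi_i(x)=\frac{\beta_iu_i(x)}{w_*(x)}.$$
That is, $m$ is the sum of the standard deviations of the posterior membership probabilities.

From an off-face start, Theorem IV.1 determines the greedy error up to a factor of two:
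$$\frac{m^2-o(1)}{2(1+\rho)^2k}\le\Delta f(v^k)\le\frac{m^2+o(1)}{(1+\rho)^2k}.$$
No other way of choosing the components improves on the left side. For comparison, the upper bound of Li and Barron [19] is a multiple of $c_{w_*}/k$, where $c_{w_*}=\sum\beta_iE_x(u_i/w_*)^2$. The Cauchy–Schwarz inequality gives $m^2\le c_{w_*}-1$.

## VI. Conclusion

For quadratic objectives over any horizon, and asymptotically for smooth nondegenerate boundary problems, foresight in the choice of atoms is worth at most a factor of four, and this factor is sharp. The property separates the joint minimization over atom and step size in [1] from the Frank–Wolfe choice, although the two have the same worst case order. It also depends on second order smoothness, as $L_p$ regression shows.

Theorem II.2 is asymptotic, and we have not estimated how soon its bounds take effect. We also do not know whether the factor two in Theorem IV.1 is the best one, or whether $k\,\Delta f(v^k)$ always converges when the dictionary is finite.
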